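# Kantorovich Quantization for Pufferfish Privacy: The Average Transport Distance Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kantorovich mechanism attains $\epsilon$-pufferfish privacy with an error proportional to the *largest* distance in an optimal transport plan. We show that the *average* distance in the same plan suffices, with no relaxation of privacy. For a sensitive attribute with any number of values and $\epsilon\le1$, a deterministic quantizer of the public data has $L^p$ error $O(p\|D\|_p/\epsilon)$, where $D$ is the transport distance. Laplace noise has error $\Theta(p\|D\|_\infty/\epsilon)$. The new bound is minimax optimal among all mechanisms, and no additive noise attains it, even with post-processing. It extends to arbitrary secret pairs and priors with one extra term that does not depend on $\epsilon$. We also find the optimal rate for large $\epsilon$, and the exact constant for one secret pair and $p=1$.

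## 1 INTRODUCTION

Publishing data $X$ can expose a secret $S$ that is correlated with it. A curator therefore releases a sanitized value $Y$, which should stay close to $X$ and say little about $S$.

*Pufferfish privacy*: Kifer and Machanavajjhala (2014) require the laws of $Y$ under two protected secrets to agree within a factor $e^\epsilon$, for every prior that an adversary may hold. Song et al. (2017) met this requirement with Laplace noise scaled to the $\infty$-Wasserstein distance. Ding (2022, Theorem 1) extended the result to exponential mechanisms, and identified the sensitivity as the largest distance $\Delta$ in the Kantorovich optimal transport plan.

*Noise reduction*: One rare event can make $\Delta$ large, and for unbounded data it is often infinite. Ding (2022, Theorem 2) and Yang et al. (2026) lower the noise scale by averaging within each row and column of the plan, but the worst row or column still sets the scale. Other work avoids the supremum by weakening the guarantee:

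- approximate privacy (Nietert et al., 2022; Chen and Ohrimenko, 2023);
- Rényi privacy (Pierquin et al., 2024; Ding et al., 2026);
- $f$-divergence privacy (Kawamoto and Murakami, 2019).

*Beyond additive noise*: The coupling mechanism of Kawamoto and Murakami (2019) pays only an average transport cost, but it must be told which secret holds. Mechanisms that read only $X$ can be found by numerical optimization (Lopuhaä-Zwakenberg, 2020), or by flagging and merging risky symbols (Hsu et al., 2019; Zarrabian et al., 2023). To our knowledge, their error has not been bounded by an average transport distance.

The *challenge* is that pure privacy constrains every output, however unlikely. Rare values must be hidden completely without making typical values pay for it.

### 1.1 Our Contributions

Let $D$ be the distance in the Kantorovich plans as a function of the quantile level, so that $\Delta=\|D\|_\infty$. Let $B$ be the spread of all the conditional laws at that level.

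1. For arbitrary secret pairs and priors, we attain pure pufferfish privacy with $L^p$ error at most $6(p+3)(\|D\|_p/\epsilon+\|B\|_p)$ (Theorem 1). The numbers of secrets, priors and data values do not enter.
2. For one sensitive attribute, a deterministic quantizer has error at most $(p+1)(1/\epsilon+2)\|D\|_p$. A randomized refinement has error $O(pe^{-\epsilon/(p+1)}\|D\|_p)$ for large $\epsilon$ (Theorem 2).
3. For one secret pair, we replace the mean absolute error $W_\infty/\epsilon$ of the Laplace calibration by $c(\epsilon)W_1$, with the best possible constant $c(\epsilon)<1/\epsilon$ (Theorem 3).
4. We prove matching lower bounds, and show that every additive mechanism can be worse by an unbounded factor (Theorem 4).

Our error bounds are averages under each conditional law of $X$, and do not hold for each input separately. They give no gain when the priors disagree widely, as in differential privacy. Theorem 4(d) shows that neither limitation can simply be removed. Since errors are computed from the priors alone, a curator can always run the better of our mechanism and any additive one.

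Each theorem is followed by an outline of its proof. Complete proofs are in the supplementary material.

## 2 PUFFERFISH PRIVACY

Let $\mathbb S$ be the set of protected secret pairs and $\mathbb D$ the set of priors. For $a=(s,\rho)$, write $P_a$ and $\mathbb E_a$ for probability and expectation given $S=s$ under the prior $\rho$. Let $\mathcal E$ contain the pairs $((s,\rho),(s',\rho))$, in both orders, for $(s,s')\in\mathbb S$ and $\rho\in\mathbb D$. Let $\mathcal A$ be the set of indices that occur in $\mathcal E$. Both sets may be infinite.

**Definition 1** (Kifer and Machanavajjhala, 2014). $Y$ is $(\epsilon,\mathbb S)$-pufferfish private, or *private* for short, if $P_b(Y\in A)\le e^\epsilon P_a(Y\in A)$ for all $(a,b)\in\mathcal E$ and all measurable $A$.

Two cases with a single prior will recur.

**One attribute.** All pairs of values of $S$ are protected, as when a table has one sensitive column.

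**Several attributes.** There are discrete attributes $S_1,S_2,\dots$, arbitrarily correlated, and all pairs of values of each $S_i$ are protected. An example is a multi-user system in which $S_i$ is the record of user $i$.

### 2.1 Privatization Scheme

A *mechanism* is a Markov kernel from $X\in\mathbb R$ to $Y\in\mathbb R$. Like additive noise, it observes neither the secret nor the prior in force. For $1\le p<\infty$, its utility loss is
$$\mathrm{err}_p=\sup_{a\in\mathcal A}\big(\mathbb E_a|Y-X|^p\big)^{1/p}.$$
For additive noise, $\mathrm{err}_2^2$ is the mean square error used by Ding (2022). Throughout,
$$\kappa=\frac1{e^\epsilon-1}<\frac1\epsilon .$$

## 3 KANTOROVICH QUANTIZATION

### 3.1 Preliminaries

Let $F_a$ be the distribution function of $X$ under $P_a$, and let $q_a(u)=\min\{x:F_a(x)\ge u\}$ for $0<u<1$. The Kantorovich plan $\pi^*$ for $(a,b)$ is the law of $(q_a(U),q_b(U))$ with $U$ uniform. Put $q_-=\inf_aq_a$, $q_+=\sup_aq_a$ and
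$$D(u)=\sup_{(a,b)\in\mathcal E}|q_a(u)-q_b(u)|,\qquad B(u)=q_+(u)-q_-(u).$$
Their norms are taken in $L^p(0,1)$. For one pair and one prior, $\|D\|_p$ is the Wasserstein distance $W_p$.

The sensitivity in Ding (2022) is $\Delta=\|D\|_\infty$. Laplace noise of scale $\Delta/\epsilon$ has
$$\mathrm{err}_p=\Gamma(p+1)^{1/p}\,\|D\|_\infty/\epsilon=\Theta(p\|D\|_\infty/\epsilon).\tag{1}$$

For one attribute, $B=D$. For several attributes, $B\le2D$. Indeed, the marginal law of $X$ is a mixture of its conditional laws given $S_i$. Its quantile therefore lies between their smallest and largest quantiles, and so is within $D(u)$ of every $q_a(u)$.

We construct mechanisms for a finite alphabet $\mathcal X\subset\mathbb R$, each point of which has positive probability under some $P_a$.

**Remark 1.** The upper bounds extend to all real-valued data with $\bar q=\sup_a|q_a|\in L^p$, up to an arbitrarily small additive term. First round $X$ to a grid of mesh $h$ on $[-M,M]$. Rounding is monotone and moves each quantile by at most $h+(\bar q-M)_+$, whose norm can be made arbitrarily small. Then apply the mechanism designed for the rounded data. Privacy remains exact.

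### 3.2 Sufficient Condition

A *cut* is a nonincreasing function $\chi:\mathcal X\to[0,1]$. Write $P_a\chi=\mathbb E_a\chi(X)$. A closed interval $J=[l,r]$ is a *window* for $\chi$ if

- **(W1)** for every $a$, $\chi(q_a(u))=1$ when $u<l$ and $\chi(q_a(u))=0$ when $u>r$;
- **(W2)** $P_a\chi+\kappa(P_a\chi-P_b\chi)\in J$ for every $(a,b)\in\mathcal E$.

The constant cuts $0$ and $1$ have windows $\{0\}$ and $\{1\}$.

**Lemma 1** (disjoint windows). *Let $\chi_0=0,\chi_1,\dots,\chi_m=1$ have disjoint windows $J_i=[l_i,r_i]$, ordered from $J_0=\{0\}$ to $J_m=\{1\}$. Then $g_i=\chi_i-\chi_{i-1}\ge0$. For any numbers $y_i$, releasing $y_i$ with probability $g_i(X)$ is private. Moreover, $g_i(q_a(u))=0$ for $u\notin[l_{i-1},r_i]$.*

*Proof.* Every $x\in\mathcal X$ equals some $q_a(u)$. Either $u<l_i$ or $u>r_{i-1}$, so (W1) gives $\chi_i(x)=1$ or $\chi_{i-1}(x)=0$. Hence $g_i\ge0$, and the $g_i$ sum to one. Subtracting (W2) for consecutive cuts gives $(1+\kappa)P_ag_i-\kappa P_bg_i>0$, that is, $P_bg_i<e^\epsilon P_ag_i$. The last claim follows from (W1). ∎

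**Selection rule.** Take a finite list of cuts with windows. Begin by keeping the two constant cuts. Scan the list in order of increasing window length. Keep a cut if its window lies in $[0,1]$ and is disjoint from all windows kept so far.

This is a greedy selection of Vitali type. The kept cuts satisfy Lemma 1, and
$$\text{every listed window $J$ that meets $[0,1]$ meets a kept window of length at most $|J|$.}\tag{2}$$
If such a $J$ is not contained in $[0,1]$, it meets $\{0\}$ or $\{1\}$. Otherwise (2) follows from the scanning order.

### 3.3 Arbitrary Secret Pairs and Priors

**Theorem 1** (Kantorovich quantization). *For every $\mathbb S$, $\mathbb D$ and $\epsilon>0$, there is a private mechanism that satisfies, for all $p\ge1$ simultaneously,*
$$\mathrm{err}_p\le6(p+3)\left(\frac{\|D\|_p}{e^\epsilon-1}+\|B\|_p\right).$$
*In particular, for several attributes and $\epsilon\le1$, $\mathrm{err}_p\le18(p+3)\|D\|_p/\epsilon$.*

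*Proof outline.* Apply the selection rule to all linear ramps between two alphabet points. If the quantiles rose quickly between two kept cuts, a ramp there would have a short window, contradicting (2). This bounds each rise by a local average of $D$, and a dilation argument sums the rises. See Section A. ∎

Compared with (1), the essential supremum has become an $L^p$ norm. For example, suppose $X$ is lognormal under one secret and is scaled by $1+\gamma$ under the other. Then $\Delta=\infty$ for every $\gamma>0$, whereas $\|D\|_p$ is $\gamma$ times the $L^p$ norm of that lognormal variable.

### 3.4 One Attribute

The next theorem protects every pair in $\mathcal A$. It applies to any instance, and for one attribute we may replace $B$ by $D$.

**Theorem 2.**

(a) *For every $\epsilon>0$, there is a private deterministic quantizer, whose cells are intervals, such that for all $p\ge1$*
$$\mathrm{err}_p\le(p+1)\left\lceil\frac1{1-e^{-\epsilon}}\right\rceil\|B\|_p\le(p+1)\Big(\frac1\epsilon+2\Big)\|B\|_p .$$

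(b) *For every $\epsilon\ge\log2$ and $p\ge1$, there is a private mechanism with*
$$\mathrm{err}_p\le38(p+1)\,e^{-\epsilon/(p+1)}\,\|B\|_p .$$

*Proof outline.* For (a), apply the selection rule to step functions. Property (2) compares the tail of the quantization error with the mass transported across each threshold. The classical proof of Hardy's inequality (Hardy et al., 1952) then applies. For (b), subdivide each cell and use randomized response within it. See Section B. ∎

### 3.5 One Secret Pair

**Theorem 3.** *For one secret pair and one prior, there is a private mechanism with*
$$\mathrm{err}_1\le c(\epsilon)\,W_1,\qquad c(\epsilon)=\min\Big\{\kappa,\frac{\kappa+1}2\Big\}.$$
*For every $\epsilon>0$, no smaller constant works for all such instances.*

*Proof outline.* Transport the positive part of the difference of the two laws onto its negative part. This splits the problem into two-point problems, each solved by merging or by randomized response. See Section C. ∎

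The splitting is borrowed from fair regression under exact demographic parity (Chzhen and Schreuder, 2020; Divol and Gaucher, 2024).

As $c(\epsilon)<1/\epsilon$ and $W_1\le\Delta$, Theorem 3 strictly improves (1) with $p=1$ for every pair of distinct laws. The two education histograms in the experiment of Ding (2022) have $\Delta=2$ and $W_1\approx0.207$. At $\epsilon=0.1$, the bound drops from $20$ to about $1.1$.

## 4 LOWER BOUNDS

**Theorem 4.** *Fix $p\ge1$ and $\epsilon>0$.*

(a) *There are two laws with finite $p$th moments and $\|D\|_p>0$ for which every private mechanism has $\mathrm{err}_p\ge p\kappa\|D\|_p/4$.*

(b) *There is a finite one-attribute instance with $D\equiv1$ for which every private mechanism has $\mathrm{err}_p\ge e^{-\epsilon/(p+1)}/8$.*

*Now let $\epsilon\le1$ and $0<\eta\le1/2$.*

(c) *There are two finitely supported laws with $\Delta=1$ and $\|D\|_p=\eta^{1/p}$ that have the following property. If $N$ is independent noise and $X+N$ is private, then every estimate $Y=\varphi(X+N)$ has $\mathrm{err}_1\ge1/(48\epsilon)$.*

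(d) *There is an instance with three priors and $\|D\|_p=\eta^{1/p}$ for which every private mechanism has $\mathrm{err}_1\ge1/8$.*

*Proof outline.* Part (a) uses Pareto tails, which are nearly extremal for Hardy's inequality. Part (b) is a standard packing argument. In (c) and (d), the secret affects a rare event far from the rest of the data. See Section D. ∎

In (c), the error in Theorem 2 tends to zero with $\eta$. The gain is therefore unbounded over every choice of noise distribution and scale, including those of Ding (2022) and Yang et al. (2026). Part (d) shows that the term $\|B\|_p$ cannot be deleted from Theorem 1.

**Corollary 1.** *Let $R_p(\epsilon)$ be the supremum of $\inf\mathrm{err}_p/\|D\|_p$ over one-attribute instances with $\bar q\in L^p$ and $\|D\|_p>0$, the infimum being over private mechanisms. Then*
$$\frac p{7\epsilon}\le R_p(\epsilon)\le\frac{6p}\epsilon\quad(\epsilon\le1),\qquad \frac18\le e^{\epsilon/(p+1)}R_p(\epsilon)\le38(p+1)\quad(\epsilon\ge1).$$

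*Proof.* Combine Theorem 2, Remark 1 and Theorem 4(a,b). For $\epsilon\le1$, use $\kappa\ge1/((e-1)\epsilon)$. ∎

For $p=1,2$, these are the rates in $\epsilon$ of the optimal staircase noise for differential privacy (Geng and Viswanath, 2016), with $\|D\|_p$ in place of the worst-case sensitivity.

## 5 CONCLUSION

For attribute secrets under a known prior, the minimax $L^p$ cost of pure pufferfish privacy is set by the $L^p$ transport distance. The dependence on the largest distance comes from insisting on additive noise.

Three questions remain open: the exact constant for mean square error, the best dependence on the disagreement $B$ between priors, and the extension of Theorems 1 and 2 to vector-valued data.

---

# Supplementary Material

Write $F_-=\inf_aF_a$ and $F_+=\sup_aF_a$. We use throughout that $q_a(u)\le x$ if and only if $u\le F_a(x)$.

## A PROOF of THEOREM 1

**The mechanism.** For $x<x'$ in $\mathcal X$, let $\chi$ equal $1$ up to $x$, equal $0$ from $x'$ on, and be linear in between. Give it the window
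$$\Big[F_-(x)-c,\ \sup_aP_a(X<x')+c\Big],\qquad c=\kappa\sup_{(a,b)\in\mathcal E}|P_a\chi-P_b\chi|.$$
Condition (W1) is immediate. Condition (W2) holds because $F_a(x)\le P_a\chi\le P_a(X<x')$.

Apply the selection rule to these ramps. Put $\Omega_i=[l_{i-1},r_i]$, and let $y_i$ be the value of $q_+$ at the midpoint of $\Omega_i$. By Lemma 1 the mechanism is private, and
$$\mathbb E_a|Y-X|^p\le\sum_i\int_{\Omega_i}|q_a(u)-y_i|^p\,du.\tag{3}$$

**Short windows lie near the boundary.** Fix $i$, and write $\Omega_i=\Omega=[\alpha,\alpha+2h]$ and $y_i=y$. The only kept windows that meet $\Omega$ are $J_{i-1}$ and $J_i$, and each contains an endpoint of $\Omega$. By (2), every listed window $J\subset\Omega$ therefore satisfies
$$\operatorname{dist}(J,\partial\Omega)\le|J|.\tag{4}$$

**Bounding a rise.** Let $0<t\le h$. Let $[v,v']$ be $[\alpha+t,\alpha+6t/5]$ or its reflection about the midpoint of $\Omega$. We claim that
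$$q_-(v')-q_+(v)\le\frac{5\kappa}t\int_v^{v'}D(u)\,du.\tag{5}$$

Suppose not, and call the left side $\Lambda>0$. Consider the ramp from $x=q_+(v)$ to $x'=q_-(v')$. For every $a$, we have $F_a(x)\ge v$ and $P_a(X<x')\le v'$. Also, $\chi(q_a(u))$ equals $1$ for $u\le v$ and $0$ for $u\ge v'$. As $\chi$ is $(1/\Lambda)$-Lipschitz,
$$c\le\frac\kappa\Lambda\int_v^{v'}D(u)\,du<\frac t5 .$$
The window of this ramp thus lies in $(v-t/5,\,v'+t/5)$. Its length is less than $3t/5$. Its distance from $\partial\Omega$ is at least $\min\{4t/5,\,2h-7t/5\}\ge3t/5$. This contradicts (4) and proves (5).

**Summing the rises.** Define
$$f(t)=\big(y-q_+(\alpha+t)\big)_+\qquad(0<t<2h).$$
This function is bounded and vanishes for $t\ge h$. By (5), for $0<t\le h$,
$$f(t)\le f(6t/5)+5\kappa\int_1^{6/5}D(\alpha+\sigma t)\,d\sigma+B(\alpha+6t/5).$$
Take norms in $L^p(0,h)$, and write $\|\cdot\|_\Omega$ for the norm in $L^p(\Omega)$. Dilation by $\sigma$ contributes a factor $\sigma^{-1/p}\le1$, and $(5/6)^{1/p}\le1-1/(6p)$. Minkowski's inequality gives
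$$\|f\|\le\Big(1-\frac1{6p}\Big)\big(\|f\|+\|B\|_\Omega\big)+\kappa\|D\|_\Omega .$$
Rearranging,
$$\|f\|+\|B\|_\Omega\le6p\big(\kappa\|D\|_\Omega+\|B\|_\Omega\big).\tag{6}$$
At $u=\alpha+t$ in the left half of $\Omega$, we have $|q_a(u)-y|\le f(t)+B(u)$.

For the right half, use $\tilde f(t)=(q_-(\alpha+2h-t)-y)_+$, which also vanishes for $t\ge h$. The reflected case of (5) gives (6) for $\tilde f$ by the same argument. At $u=\alpha+2h-t$ with $t\le h$, we have $q_a(u)-y\le\tilde f(t)+B(u)$ and $y-q_a(u)\le B(u)$.

Adding the two halves,
$$\int_\Omega|q_a-y|^p\le2(6p)^p\big(\kappa\|D\|_\Omega+\|B\|_\Omega\big)^p .$$
Each $u$ lies in at most two of the $\Omega_i$. By (3) and Minkowski's inequality for sums,
$$\mathrm{err}_p\le6p\cdot4^{1/p}\big(\kappa\|D\|_p+\|B\|_p\big).$$
Convexity gives $4^{1/p}\le1+3/p$, which proves the main bound. The last claim follows from $B\le2D$ and $\kappa+2\le3/\epsilon$ for $\epsilon\le1$. ∎

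## B PROOF of THEOREM 2

### B.1 Part (a)

**The cells.** Enlarge $\mathcal E$ to $\mathcal A^2$. Put $k=\lceil\kappa\rceil+1=\lceil1/(1-e^{-\epsilon})\rceil$ and $\beta=F_+-F_-$. Since $\kappa\le k-1$, the cut $\mathbf 1\{\cdot\le x\}$ has the window
$$J(x)=\big[F_+(x)-k\beta(x),\ F_-(x)+k\beta(x)\big].$$
This window has length $(2k-1)\beta(x)$, and its midpoint is nondecreasing in $x$. Only finitely many cuts and windows arise as $x$ ranges over $\mathbb R$.

Apply the selection rule, representing the constant cuts by the thresholds $\min\mathcal X-1$ and $\max\mathcal X$. By Lemma 1, the kept thresholds divide $\mathcal X$ into intervals $C_i$, and the index of the interval containing $X$ is private.

**The representatives.** Fix a cell $C_i=(z,z']$, where $z<z'$ are consecutive kept thresholds. For $x\in[z,z']$, put
$$\lambda(x)=\max\{k\beta(z),\ F_+(x)-F_-(z)-k\beta(z)\},$$
$$\lambda'(x)=\max\{k\beta(z'),\ F_+(z')-F_-(x)-k\beta(z')\}.$$
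By (2), $J(x)$ meets a kept window that is no longer than $J(x)$.

- If that window is $J(z)$, comparing lengths and endpoints gives $k\beta(x)\ge\lambda(x)$.
- If it lies to the left of $J(z)$, then $J(x)$ has a smaller left endpoint than $J(z)$ and a midpoint at least as large. So $J(x)\supset J(z)$, and again $k\beta(x)\ge\lambda(x)$.
- If it is $J(z')$ or lies to the right of $J(z')$, the same reasoning gives $k\beta(x)\ge\lambda'(x)$.

Thus $k\beta\ge\min\{\lambda,\lambda'\}$. Since $\lambda$ is nondecreasing and $\lambda'$ is nonincreasing, there is $y\in[z,z']$ with
$$k\beta\ge\lambda\ \text{ on }(z,y),\qquad k\beta\ge\lambda'\ \text{ on }(y,z').\tag{7}$$
Release $y_i=y$ on this cell. The choice does not depend on $p$.

**The error to the left of $y$.** Let $\psi$ be the projection onto $[z,y]$, and put $u_0=F_-(z)$ and $\beta_0=\beta(z)$. For $0<t<1-u_0$, define
$$Z(t)=y-\psi(q_-(u_0+t)),\qquad V(t)=y-\psi(q_+(u_0+t)),$$
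and set both to zero for larger $t$. They are bounded and nonincreasing, with $Z\ge V\ge0$. Norms in this step are in $L^p(0,\infty)$.

Let $G(r)$ and $H(r)$ be the measures of $\{Z>r\}$ and $\{V>r\}$. Both vanish for $r\ge y-z$. For almost every $r\in(0,y-z)$,
$$G(r)=F_+(y-r)-u_0,\qquad H(r)=F_-(y-r)-u_0 .$$
For these $r$, (7) says that
$$H\le G-\beta_0,\qquad G-k\beta_0\le k(G-H).\tag{8}$$

The first inequality gives $V(t)\le Z(t+\beta_0)$ almost everywhere, and so $Z(t)\le(Z-V)(t)+Z(t+\beta_0)$. Put $\tilde Z(t)=Z(t+k\beta_0)$ and $\tilde V(t)=V(t+k\beta_0)$. Iterating $k$ times yields
$$\|Z\|\le k\|Z-V\|+\|\tilde Z\|.$$

The level sets of $\tilde Z$ and $\tilde V$ have measures $\tilde G=(G-k\beta_0)_+$ and $\tilde H=(H-k\beta_0)_+$. We have $\tilde G\le k(\tilde G-\tilde H)$. This is the second inequality in (8) when $H\ge k\beta_0$, and otherwise it holds because $\tilde H=0$. Multiply by $pr^{p-1}$, integrate, and apply Hölder's inequality:
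$$\|\tilde Z\|^p\le k\int(\tilde Z^p-\tilde V^p)\le kp\int\tilde Z^{p-1}(\tilde Z-\tilde V)\le kp\,\|\tilde Z\|^{p-1}\|Z-V\|.$$
Therefore
$$\|Z\|\le k(p+1)\|Z-V\|.\tag{9}$$

If $q_a(u)\in(z,y]$, then $u>u_0$ and $y-q_a(u)\le Z(u-u_0)$. Also, $(Z-V)(u-u_0)$ is the length of $[q_-(u),q_+(u)]\cap[z,y]$.

**The error to the right of $y$.** Let $\psi$ now project onto $[y,z']$, and put $u_1=F_+(z')$ and $\beta_0=\beta(z')$. For $0<t<u_1$, use
$$Z(t)=\psi(q_+(u_1-t))-y,\qquad V(t)=\psi(q_-(u_1-t))-y .$$
For $0<r<z'-y$, we have $G(r)=u_1-F_-(y+r)$ and $H(r)=u_1-F_+(y+r)$. The second half of (7) gives (8), and hence (9).

**Summation.** Let
$$d_i(u)=\max\{|q_a(u)-y_i|:a\in\mathcal A,\ q_a(u)\in C_i\},$$
with $d_i(u)=0$ if the set is empty. The intervals $[z,y]$ and $[y,z']$, taken over all cells, have disjoint interiors. The $p$th powers of the lengths of their intersections with $[q_-(u),q_+(u)]$ therefore sum to at most $B(u)^p$. By (9),
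$$\sum_i\int_0^1d_i(u)^p\,du\le\big(k(p+1)\|B\|_p\big)^p.\tag{10}$$
The left side bounds $\mathbb E_a|Y-X|^p$ for every $a$. Finally, $k\le\kappa+2\le1/\epsilon+2$. ∎

### B.2 Part (b)

Take the cells of part (a) for the budget $\log2$, so that $k=2$. Put
$$m_i=\inf_aP_a(X\in C_i),\qquad E_i=\int d_i^p,\qquad E=2(p+1)\|B\|_p .$$
Then $0<m_i\le P_a(X\in C_i)\le2m_i$ for all $a$, and $\sum_iE_i\le E^p$ by (10).

If $e^\epsilon\le14$, this quantizer already has error at most $E\le\sqrt{14}\,e^{-\epsilon/(p+1)}E$, which suffices. Otherwise put
$$\tau=\frac1{e^\epsilon-2},\qquad \gamma=(12\tau)^{1/(p+1)}\le\min\{1,\sqrt{14}\,e^{-\epsilon/(p+1)}\}.$$

**A grid in each cell.** Let $s_i=(E_i/m_i)^{1/p}$. If $s_i=0$, releasing $y_i$ on $C_i$ is private and has no error. Otherwise, use the grid $y_i\pm t_j$, where $t_j=s_i((1+\gamma)^j-1)$ for $j\ge0$. For $x\in C_i$, let $R(x)$ round $x$ onto this grid in the direction of $y_i$. Then
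$$|R(x)-x|\le\gamma(s_i+|x-y_i|).\tag{11}$$

For a grid point $v$, put $w_i(v)=\sup_aP_a(X\in C_i,\,R(X)=v)$. This is at most $2m_i$, and at most the measure of $\{d_i\ge|v-y_i|\}$.

Since $t_{j+1}\ge(1+\gamma)t_j$, we have $\sum_{j:t_j\le d}t_j^p\le2d^p/\gamma$ for every $d\ge0$. Since $t_j\ge j\gamma s_i$, at most $4/\gamma$ grid points satisfy $|v-y_i|<s_i$. Hence
$$\sum_vw_i(v)|v-y_i|^p\le\frac{4E_i}\gamma,\qquad \sum_vw_i(v)\le\frac{8m_i}\gamma+\frac{4E_i}{\gamma s_i^p}=\frac{12m_i}\gamma.\tag{12}$$

**The mechanism.** Given $X\in C_i$, output a decoy $v$ with probability $\nu_i(v)=\tau w_i(v)/m_i$. With the remaining probability, output $R(X)$. By (12), the total decoy probability is at most $12\tau/\gamma=\gamma^p\le1$.

The mechanism is private even if $i$ is also released. For all $a$ and $b$,
$$\begin{aligned}P_b(X\in C_i,Y=v)&\le2m_i\nu_i(v)+w_i(v)\\&=e^\epsilon m_i\nu_i(v)\le e^\epsilon P_a(X\in C_i,Y=v).\end{aligned}$$

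By (11), the rounding error has $L^p$ norm at most $\gamma(2^{1/p}+1)E\le3\gamma E$. On the decoy event, use $|Y-X|\le|Y-y_i|+|X-y_i|$. By (12), the first term has norm at most $(8\tau/\gamma)^{1/p}E\le\gamma E$. The second has norm at most $\gamma E$, because the decoy probability given $X$ is at most $\gamma^p$. Thus $\mathrm{err}_p\le5\gamma E$, and $10\sqrt{14}<38$. ∎

## C PROOF of THEOREM 3

**Reduction to two points.** Let $P$ and $Q$ be the two laws. Let $\pi$ be an optimal coupling of $(P-Q)_+$ and $(Q-P)_+$. Its cost is $W_1(P,Q)$, since the optimal cost for $|x-x'|$ depends only on the difference of the two measures.

If $P(X)=Q(X)$, release $X$. Otherwise draw a partner for $X$ from the conditional law under $\pi$, obtaining a pair $(x,x')$. Put
$$m=\frac{Q(x)}{P(x)-Q(x)},\qquad m'=\frac{P(x')}{Q(x')-P(x')}.$$
Measure probabilities in units of $\pi(x,x')$. Under $(P,Q)$, this pair occurs with $X=x$ with masses $(m+1,m)$, and with $X=x'$ with masses $(m',m'+1)$.

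We output an endpoint of the pair, and check privacy even when the pair is revealed. An output with masses $(w,w')$ is private exactly when $\kappa|w-w'|\le\min\{w,w'\}$. By symmetry, assume $m\le m'$. If $m\ge\kappa$, output $X$. Otherwise there are two options.

*Merging.* Always output $x'$. The two masses are equal, and the mass moved is at most $m+1$.

*Randomized response.* There are two cases.

- If $m'\ge\kappa$, move $x'$ to $x$ with probability $\alpha=(\kappa-m)/(m'+1)$. The outputs have masses $(\kappa+1-\alpha,\kappa)$ and $(1-\alpha)(m',m'+1)$, so both are private. The mass moved is at most $\kappa-m$.
- If $m'<\kappa$, swap the endpoints with probability $\alpha=(\kappa-m)/(2\kappa+1)<1/2$. At either output, the masses differ by $1-2\alpha$ and are at least $m+\alpha=\kappa(1-2\alpha)$, so both are private. The mass moved is $\alpha(m+m'+1)\le\kappa-m$.

The better option moves mass at most $\min\{m+1,\kappa-m\}\le c(\epsilon)$ under either law. Multiplying by $|x-x'|\,\pi(x,x')$ and summing proves the upper bound.

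**Sharpness.** Let $\mathcal X=\{0,1\}$ and $m=\max\{0,(\kappa-1)/2\}$. Put $P(0)=\eta(m+1)$ and $Q(0)=\eta m$, so that $W_1=\eta$.

For a private mechanism, let $g_x=\mathbb E[\min\{1,(1-Y)_+\}\mid X=x]$. The expected errors at $0$ and $1$ are at least $1-g_0$ and $g_1$. Privacy gives $\kappa(Pg-Qg)\le Qg$, which rearranges to
$$g_1\ge\frac{\eta(\kappa-m)}{1+\eta(\kappa-m)}\,g_0 .$$
As $\eta\to0$, the error under $P$ is therefore at least
$$\eta\big[(m+1)(1-g_0)+(1-o(1))(\kappa-m)g_0\big]\ge(1-o(1))\,c(\epsilon)\,\eta,$$
uniformly over mechanisms. ∎

## D PROOF of THEOREM 4

**(a)** Let $\Lambda=2e^\epsilon-1=1+2/\kappa$, and fix $0<\eta<\min\{1/3,1/\Lambda\}$. For $\alpha>p$, let $T$ have the Pareto law $\mu$, with $\Pr(T>x)=x^{-\alpha}$ for $x\ge1$. Take
$$P=(1-\eta)\delta_0+\eta\mu,\qquad Q=(1-\Lambda\eta)\delta_0+\Lambda\eta\mu .$$
For $u>1-\eta$, the quantile of $Q$ is $\Lambda^{1/\alpha}$ times that of $P$. For all other $u$, we have $D(u)\le\Lambda$. Since $\Lambda^{1/\alpha}-1\le2/(\kappa p)$,
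$$\|D\|_p\le\frac2{\kappa p}\,\eta^{1/p}\|T\|_p+\Lambda.\tag{13}$$

Let $K_0$ be the output law for input $0$. Let $Y_T$ be the output for input $T$, with law $K_\mu$. Privacy gives
$$(1-\Lambda\eta)K_0+\Lambda\eta K_\mu\le e^\epsilon\big((1-\eta)K_0+\eta K_\mu\big),$$
which simplifies to $\eta K_\mu\le(1+\eta)K_0$. Put $\vartheta=2(1-\eta)/(1+\eta)>1$. Then
$$\mathbb E_P|Y-X|^p\ge\frac{1-\eta}{1+\eta}\,\eta\,\mathbb E\big[|Y_T|^p+|Y_T-T|^p\big]\ge\vartheta\,2^{-p}\eta\,\|T\|_p^p .$$
As $\alpha\downarrow p$, $\|T\|_p\to\infty$. The resulting lower bound on $\mathrm{err}_p$, divided by the right side of (13), tends to $\vartheta^{1/p}p\kappa/4>p\kappa/4$. Any $\alpha$ close enough to $p$ proves (a).

**(b)** Put $\sigma=e^{-\epsilon/(p+1)}/8$. Let the conditional laws be the point masses at $0$ and at $x_j=1-4\sigma j$, for integers $0\le j\le1/(8\sigma)$. Then $D\equiv1$.

Suppose $\mathrm{err}_p\le\sigma$. The intervals $(x_j-2\sigma,x_j+2\sigma)$ are disjoint and lie in $(1/4,\infty)$, and there are more than $1/(8\sigma)$ of them. By Markov's inequality, input $x_j$ lands in its interval with probability at least $1/2$. By privacy, input $0$ lands there with probability at least $e^{-\epsilon}/2$.

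Hence $\sigma^p>4^{-p}e^{-\epsilon}/(16\sigma)$. This says $8^{-(p+1)}>4^{-(p+2)}$, which is false for $p\ge1$.

**(c)** Let $j=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$, let $L$ be large, and put $\mu=\frac12(\delta_{-L}+\delta_{-L-j})$. Take
$$P=(1-\eta)\mu+\eta\delta_0,\qquad Q=(1-\eta)\mu+\eta\delta_1.\tag{14}$$
Then $D=\mathbf 1_{(1-\eta,1)}$. By Jensen's inequality, randomizing $\varphi$ does not help. We may also assume $\mathrm{err}_1\le1/\epsilon$.

Put $G=\{z:\varphi(z)>-L/2\}$ and $\zeta=2/(\epsilon L)$. Markov's inequality gives
$$P(X<0,\ X+N\in G)\le\zeta,\qquad Q(X=1,\ X+N\notin G)\le\zeta .$$
For any Borel set $A$, privacy on $A\cap G$ therefore yields
$$\eta\Pr(N+1\in A)\le e^\epsilon\big(\eta\Pr(N\in A)+\zeta\big)+\zeta .$$
Applying this to $j$ successive translates of $A$ gives
$$\Pr(N+j\in A)\le e\Pr(N\in A)+4ej\zeta/\eta.\tag{15}$$

Now take $A=\{z:\varphi(z-L-j)\ge-L-j/2\}$. Input $-L-j$ has error at least $j/2$ when $N\in A$. Input $-L$ has error at least $j/2$ when $N+j\notin A$. By (15), the probabilities of these two events sum to at least $1/e-4j\zeta/\eta$. This exceeds $1/3$ once $L$ is large in terms of $\epsilon$ and $\eta$ alone. Therefore
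$$\mathrm{err}_1\ge\frac{1-\eta}2\cdot\frac j2\cdot\frac13\ge\frac1{48\epsilon}.$$

**(d)** Take (14) with $L\ge5/\eta$. Add one prior under which $X=0$ for both secrets, and another under which $X=1$ for both. This leaves $D$ unchanged.

Suppose $\mathrm{err}_1<1/8$. The event $Y\ge1/2$ then has probability at least $3/4$ for input $1$, and at most $1/4$ for input $0$. Also, $P(X<0,\,Y\ge1/2)\le1/(8L)$. Privacy for (14) requires
$$\frac{3\eta}4\le e\Big(\frac\eta4+\frac1{8L}\Big)\le\frac{11e}{40}\,\eta,$$
which is false because $11e<30$. ∎
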